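# WHAT CAN BE READ FROM A PAIRWISE INFLUENCE DIAGRAM?

Claude

*Autonomous unpublished manuscript*

A pairwise influence diagram attaches one conditional independence (c.i.) statement to each missing edge of a numbered acyclic graph. Without a positivity condition its meaning depends on the numbering. We ask what follows when it is asserted under a family of numberings. For one numbering, for all compatible numberings and, more generally, for the linear extensions of a partial order, a polynomial time graphical criterion gives exactly the implied statements. For these families we identify the graphs whose pairwise diagrams imply the ordinary influence diagram. For a decomposable graph on $m\ge3$ nodes, with edges redirected to follow the numbering, $m-2$ suitable perfect numberings always imply it, and a Markov chain needs that many. In contrast, for finite-valued variables, implication from ten given compatible numberings of one graph is undecidable, even when the graph consists of disjoint edges.

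*Key words and phrases.* Conditional independence, influence diagrams, pairwise Markov property, positivity, undecidability.

## 1. Introduction.

A simple way to elicit the structure of a problem is to have the client list his variables and then to question him about them two at a time. Would an earlier variable say anything about the current one if all the other earlier ones were known? Each negative answer is recorded by omitting an edge. Smith (1989) calls the result a *pairwise influence diagram* (P.I.D.). The construction goes back to Wermuth and Lauritzen (1983) and Kiiveri, Speed and Carlin (1984). It also underlies methods which learn a graph by searching over numberings [Raskutti and Uhler (2018) and Lam, Andrews and Ramsey (2022)].

If the joint density is positive, a P.I.D. is equivalent to the influence diagram (I.D.) with the same graph. Smith showed, using three equal variables, that otherwise it can be weaker and that its content changes with the numbering. He therefore worked with I.D.'s. But suppose the client has given us a P.I.D., and has perhaps confirmed it under other numberings. What has he committed himself to? We find the following.

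1. If the numberings are all the linear extensions of a partial order, the implied statements are given by d-separation in a graph which is enlarged according to the conditioning set (Theorem 3.3). All can be derived from the three properties of c.i. that Smith uses.
2. For these families a simple graphical condition says when the I.D. is implied (Theorem 4.1). For a decomposable graph on $m\ge3$ nodes, $m-2$ suitable perfect numberings can take the place of positivity, and the bound is sharp (Theorem 4.2).
3. For ten arbitrary compatible numberings, no algorithm can say which statements are implied for finite-valued variables (Theorem 6.4).

For I.D.'s the question is answered by d-separation [Verma and Pearl (1988) and Geiger, Verma and Pearl (1990)]. Work on pairwise properties of directed and mixed graphs has generally assumed the intersection property, a consequence of positivity, and has shown by example that some such assumption is needed [Lauritzen (1996), Sadeghi and Lauritzen (2014) and Peña (2016)]. Boege (2025) surveys conditions on a distribution which ensure that property. The closest precedent for Theorem 4.1 is Matúš (1992), who found the undirected graphs whose Markov properties always agree. I know of no earlier description of what a P.I.D. implies without the intersection property.

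General c.i. implication is undecidable [Li (2023) and Kühne and Yashfe (2022)], and Li (2024) showed that two I.D.'s with different graphs are enough. In Theorem 6.4 there is only one graph, and every premise is a consequence of its I.D. The difficulty comes entirely from the choice of a bounded number of numberings, a choice which for I.D.'s has no effect at all.

We begin with notation and a substitute for the intersection property.

## 2. Numbered graphs and three properties of conditional independence.

Let $V$ be a set of $m$ nodes, each labelling a random vector $X_v$, possibly constant. Write $A\perp B\mid C$ when $X_A$ is independent of $X_B$ given $X_C$. Braces around single nodes are omitted. The three properties, due to Dawid (1979), are these.

PROPERTY 1. $A\perp B\mid B\cup C$.

PROPERTY 2. $A\perp B\mid C$ iff $B\perp A\mid C$.

PROPERTY 3. $A\perp B\cup C\mid D$ iff both $A\perp B\mid C\cup D$ and $A\perp C\mid D$.

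Let $G$ be an acyclic directed graph on $V$. If $i\to j$ is an edge, $i$ is a *direct predecessor* (d.p.) of $j$, and $j$ is a *direct successor* (d.s.) of $i$. The set of d.p.'s of $j$ is $P_G(j)$. A numbering $\alpha$ is *compatible* if it increases along every edge. Write $\alpha[j]$ for the set of nodes numbered before $j$.

The *I.D.* $G$ states that $j\perp\alpha[j]\mid P_G(j)$ for every $j$. It is the same for all compatible $\alpha$ [Smith (1989), Theorem 4.2]. The *P.I.D.* $(G,\alpha)$ states that

$$i\perp j\mid \alpha[j]\setminus i\qquad\text{whenever } i\in\alpha[j]\setminus P_G(j). \tag{2.1}$$

A *walk* may follow edges in either direction and may repeat nodes. An occurrence of a node on it is a *collider* if the walk has the form $\to c\leftarrow$ there. The walk is *open* given $C$ if its colliders are in $C$ and all its other occurrences of nodes are outside $C$. For disjoint $A,B,C$, we say that $C$ *d-separates* $A$ from $B$ if no open walk joins them. This agrees with the usual definition by paths [Studený (1998)]. When $C$ d-separates $A$ from $B$, the I.D. implies $A\perp B\mid C$ by Properties 1–3 [Verma and Pearl (1988)].

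Let $\prec$ be a strict partial order on $V$ with $i\prec j$ for every edge $i\to j$ of $G$. We say that *the P.I.D. $(G,\prec)$ holds* if $(G,\alpha)$ holds for every numbering $\alpha$ extending $\prec$. A total order gives a single numbering, and the ancestor relation of $G$ gives all compatible numberings. Put

$$W_j=\{i:i\prec j\},\qquad N_j=W_j\setminus P_G(j),\qquad Q_j=\{i\ne j: j\not\prec i\}.$$

**LEMMA 2.1.** *Under Properties 1–3, the P.I.D. $(G,\prec)$ holds iff, for every $j$,*

$$j\perp Q_j\setminus W_j\mid W_j, \tag{2.2}$$

$$j\perp i\mid W_j\setminus i\qquad\text{for all } i\in N_j. \tag{2.3}$$

PROOF. List $Q_j\setminus W_j$ as $i_1,\dots,i_r$, consistently with $\prec$. For each $t\ge0$ some extension of $\prec$ begins with $W_j,i_1,\dots,i_t,j$. Taking $t=0$ gives (2.3). Taking $t\ge1$ gives $j\perp i_t\mid W_j\cup\{i_1,\dots,i_{t-1}\}$, and these statements combine by Property 3 to give (2.2).

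Conversely, if $\alpha$ extends $\prec$, then $\alpha[j]=W_j\cup R$ with $R\subseteq Q_j\setminus W_j$. By (2.2), $j\perp R\mid W_j$, which gives (2.1) for $i\in R$. For $i\in N_j$ it combines with (2.3) to give $j\perp R\cup i\mid W_j\setminus i$, and again (2.1) follows. □

Call two distinct nodes of a set $W$ *linked in $F$ on $W$* if they are adjacent in the graph $F$ or have a common d.s. in $W$.

**LEMMA 2.2.** *Let $F$ be a graph containing $G$ whose edges respect $\prec$. Suppose that, for each $j$, no two nodes of $W_j\setminus P_F(j)$ are linked in $F$ on $W_j$. Then the P.I.D. $(G,\prec)$ implies the I.D. $F$ by Properties 1–3.*

PROOF. We prove $j\perp Q_j\setminus P_F(j)\mid P_F(j)$ by induction along an extension of $\prec$. Write $P=P_F(j)$ and $N=W_j\setminus P\subseteq N_j$. By the inductive hypothesis, the I.D. obtained by restricting $F$ to $W_j$ holds.

On a walk in $W_j$ which is open given $P$, successive noncolliders lie in $N$ and are equal or linked. They are therefore equal. So d-separation gives $i\perp N\setminus i\mid P$ for each $i\in N$. Together with (2.3) this gives $i\perp (N\setminus i)\cup j\mid P$, and hence

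$$j\perp i\mid P\cup R\qquad\text{for every } R\subseteq N\setminus i.$$

Adding the nodes of $N$ one at a time yields $j\perp N\mid P$. Now combine this with (2.2). □

## 3. A separation theorem for P.I.D.'s.

Statement (2.3) allows $X_j$ to depend on anything that can still be recovered from its past when any one node of $N_j$ is removed. The following graph records where this can matter once $X_C$ is known.

**DEFINITION.** For $C\subseteq V$, the graph $G_C$ is built recursively along $\prec$. The d.p.'s of $j$ in $G_C$ are

(i) the nodes of $P_G(j)$;

(ii) the nodes of $W_j\cap C$;

(iii) every node of $W_j\setminus C$ which is linked in $G_C$ on $W_j$ to another node of $W_j\setminus C$.

The edges inside $W_j$ are known before $j$ is treated, so $G_C$ is well defined and is found in polynomial time. Note that edges already added can create further links.

To show that every open walk in $G_C$ can carry dependence, we need a supply of distributions. Take finitely many independent *seeds*. These are either all fair bits, with arithmetic mod 2, or all standard normal variables, with real arithmetic. Let each $X_v$ be a finite list of linear forms in the seeds, and let $\langle S\rangle$ be the span of the entries of $X_S$.

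Node $j$ *holds* a form $\xi$ if $\xi\in\langle j\rangle$. It *reads* $\xi$ if $\xi\in\langle W_j\rangle$ and $\xi\in\langle W_j\setminus i\rangle$ for every $i\in N_j$. The forms read by $j$ make up a linear space. In particular $j$ reads $\xi$ in either of these cases:

(R1) some node of $P_G(j)$ holds $\xi$;

(R2) $\xi\in\langle S\rangle\cap\langle S'\rangle$ for two disjoint subsets $S,S'$ of $W_j$.

The lists form a *scheme* if every seed is assigned to one node, and every entry of each $X_j$ is a seed assigned to $j$ or a form read by $j$.

**LEMMA 3.1.** *Every scheme satisfies the P.I.D. $(G,\prec)$.*

PROOF. By induction, $X_v$ involves only seeds assigned to $W_v\cup v$. So the seeds assigned to $j$ are independent of $X_{Q_j}$. Now $X_j$ is a function of these seeds and $X_{W_j}$. For each $i\in N_j$ it is also a function of these seeds and $X_{W_j\setminus i}$. Hence (2.2) and (2.3) hold. □

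We obtain new schemes by juxtaposing schemes with disjoint seeds, and by appending to $X_j$ a form which $j$ reads. Neither operation stops a node from holding or reading a form.

Fix $C$. Call $\xi$ *concealed* if $\xi\notin\langle C\rangle$, that is, if some values of the seeds give $X_C=0$ and $\xi=1$. An *origin* is a node outside $C$ all of whose d.p.'s in $G_C$ lie in $C$. For an origin $r$, let $D(r)$ consist of $r$ and the nodes reached from it by directed paths of $G_C$ avoiding $C$. Let $D^+(r)$ be the set of nodes having a d.p. in $D(r)$, again in $G_C$. Every node outside $C$ belongs to some $D(r)$.

**LEMMA 3.2.** *For every origin $r$ there is a scheme with a concealed form $\xi$ which is held by all nodes of $D(r)$ and read by all nodes of $D^+(r)$.*

PROOF. Fix an extension $\alpha$ of $\prec$. We show by induction on $t$, for all origins at once, that the requirements can be met at $r$ and at all nodes numbered at most $t$. For $t=0$, let $X_r=\xi$ be a seed and let the other lists be empty.

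Let $\alpha(j)=t$, and take the scheme for $r$ and $t-1$. If $j\notin D^+(r)$, then $j=r$ or $j\notin D(r)$, and there is nothing to do. Otherwise let $u\in D(r)$ be a d.p. of $j$ in $G_C$. If $u\in P_G(j)$, then $j$ reads $\xi$ by (R1). If $W_j$ contains two nodes of $D(r)$, it does so by (R2).

In the remaining case $u=r$ is the only node of $D(r)$ in $W_j$, and the edge $r\to j$ comes from rule (iii). So $r$ is linked in $G_C$ on $W_j$ to some $v\in W_j\setminus C$. This $v$ is not a d.p. of $r$, since $r$ is an origin. Nor is it a d.s. of $r$, since it would then lie in $D(r)$. Thus $r$ and $v$ have a common d.s. $c\in W_j$. We have $c\in C$, for otherwise $c\in D(r)$.

Choose an origin $r'$ with $v\in D(r')$. Juxtapose a scheme for $r'$ and $t-1$, on new seeds, with concealed form $\eta$. Then $v$ holds $\eta$, and $c$ reads both $\xi$ and $\eta$. Append $\xi-\eta$ to $X_c$. The form $\xi$ is still concealed, because we can make $\xi=\eta=1$ while all the old entries of $X_C$ vanish. Now $\xi\in\langle r\rangle\cap\langle\{c,v\}\rangle$, so $j$ reads $\xi$ by (R2).

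In every case $j$ now reads $\xi$. If $j\notin C$, append $\xi$ to $X_j$. This leaves $X_C$ unchanged and completes the inductive step. □

**THEOREM 3.3 (Separation for P.I.D.'s).** *For disjoint $A,B,C\subseteq V$ the following are equivalent.*

(a) *$C$ d-separates $A$ from $B$ in $G_C$.*

(b) *$A\perp B\mid C$ follows from the P.I.D. $(G,\prec)$ by Properties 1–3.*

(c) *$A\perp B\mid C$ holds for all finite-valued random vectors satisfying this P.I.D.*

(d) *$A\perp B\mid C$ holds for all jointly normal, possibly singular, random vectors satisfying this P.I.D.*

PROOF. By rules (ii) and (iii), $F=G_C$ satisfies the hypothesis of Lemma 2.2. So (a) implies (b). Clearly (b) implies (c) and (d).

Suppose (a) fails, and take an open walk in $G_C$ from $a\in A$ to $b\in B$. Deleting its colliders $c_1,\dots,c_n$ leaves $n+1$ nonempty pieces outside $C$. Each piece consists of two directed paths, possibly trivial, leaving one node. So there are origins $r_0,\dots,r_n$ with

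$$a\in D(r_0),\qquad b\in D(r_n),\qquad c_k\in D^+(r_{k-1})\cap D^+(r_k).$$

Juxtapose $n+1$ schemes from Lemma 3.2, with concealed forms $\xi_0,\dots,\xi_n$, and append $\xi_{k-1}-\xi_k$ to $X_{c_k}$ for each $k$. The result is a scheme, so it satisfies the P.I.D.

We can make $X_C=0$ and every $\xi_k=1$, so $\xi_0$ is concealed. Its conditional distribution given $X_C$ is therefore nondegenerate. But $\xi_0\in\langle a\rangle$ and $\xi_0\in\langle b\cup C\rangle$. Hence $A\perp B\mid C$ fails. The two kinds of seed refute (c) and (d), respectively. □

By (b) and (d), the criterion is also exact for the c.i. defined through best linear estimates in Example 3.1 of Smith (1989). Since a P.I.D. $(G',\beta)$ has fewer than $m^2$ statements, we can also decide in polynomial time whether it is implied by another P.I.D.

**EXAMPLE 3.4.** Take the chain $1\to2\to3\to4$, with its only compatible numbering. For $C=\{2\}$ the only added edge is $2\to4$, so the P.I.D. implies $1\perp\{3,4\}\mid 2$. For $C=\{3\}$ the linked nodes 1 and 2 become d.p.'s of 4, so it does not imply $1\perp4\mid3$.

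## 4. Numberings in place of positivity.

In this section every implication is obtained from Properties 1–3, and every failure of implication is shown by a finite-valued example.

**THEOREM 4.1.** *The P.I.D. $(G,\prec)$ implies the I.D. $G$ iff, for each $j$, no two nodes of $N_j$ are linked in $G$ on $W_j$.*

PROOF. Sufficiency is Lemma 2.2 with $F=G$. Suppose that $u,v\in N_j$ are linked, and let $\xi,\eta$ be independent fair bits. If $u,v$ are adjacent, put $X_u=X_v=X_j=\xi$. If instead they have a common d.s. $w\in W_j$, put

$$X_u=X_j=\xi,\qquad X_v=\eta,\qquad X_w=\xi-\eta.$$

Leave the other lists empty. By (R1) and (R2) we have a scheme in both cases. Since $\xi\notin\langle P_G(j)\rangle$, the statement $j\perp u\mid P_G(j)$ fails. □

Thus even the family of all compatible numberings can fall short, as it does for the chain on four nodes. For decomposable graphs the gap can be closed by allowing edges to be redirected.

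Recall that $G$ is *decomposable* if the d.p.'s of each node are pairwise adjacent. For any numbering $\beta$, let $G_\beta$ be $G$ with every edge directed towards its higher numbered end. Call $\beta$ *perfect* if $G_\beta$ is decomposable. For decomposable $G$ and perfect $\beta$, the I.D.'s $G$ and $G_\beta$ are equivalent [Smith (1989), Theorem 7.1]. We also use the standard consequence of Dirac (1961) that any set of pairwise adjacent nodes in a decomposable graph comes first in some perfect numbering.

**THEOREM 4.2.** *Let $G$ be decomposable, with $m\ge3$ nodes. There is a family of at most $m-2$ perfect numberings $\beta$ whose P.I.D.'s $(G_\beta,\beta)$ together imply the I.D. $G$. For the chain $1\to2\to\cdots\to m$ no smaller family does so.*

PROOF. If $G$ has no edges, one numbering suffices by Theorem 4.1. Otherwise take a perfect $\alpha$ whose first two nodes are adjacent. It is enough to derive the I.D. $G_\alpha$, whose first two statements are trivial.

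Let $\alpha(j)\ge3$ and $P=P_{G_\alpha}(j)$. Choose a perfect numbering of the subgraph on $\alpha[j]\cup j$ which begins with $P\cup j$ and continues $i_1,\dots,i_r$. Number the remaining nodes as in $\alpha$. The result is perfect. No $i_t$ is adjacent to $j$, so its P.I.D. contains

$$j\perp i_t\mid P\cup\{i_1,\dots,i_{t-1}\},\qquad 1\le t\le r.$$

By Property 3 these give $j\perp\alpha[j]\setminus P\mid P$. We have used one numbering for each of $m-2$ nodes.

For the chain, every initial segment of a perfect numbering is an interval. Otherwise the last node numbered in a gap would have two nonadjacent d.p.'s. Fix $1<v<m$. Let $X_v$ be constant, and let all the other variables equal one fair bit. Then the I.D. fails.

A statement $i\perp j\mid K$ of the form (2.1) can fail here only if $i,j\ne v$ and $K\subseteq\{v\}$. Since $K\cup\{i,j\}$ is an interval and $i,j$ are nonadjacent, the first three nodes must be $v-1,v,v+1$ in some order. So a different numbering is needed for each $v$. □

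Smith closes his paper by observing that, for decomposable $G$, the I.D. makes all the P.I.D.'s $(G_\beta,\beta)$ with $\beta$ perfect hold without positivity. Theorem 4.2 shows that this sufficient condition is also necessary.

## 5. P.I.D.'s on a graph of disjoint edges.

We now keep the directed graph fixed and allow an arbitrary family of compatible numberings. For a finite set $Y$, let $M_Y$ have nodes $y$ and $y^*$ for each $y\in Y$, and only the edges $y\to y^*$. By Theorem 4.1, its P.I.D.'s under all compatible numberings imply its I.D. A single numbering, however, can imitate quite a different graph.

Call an acyclic directed graph *nested* if its sets of d.p.'s are totally ordered by inclusion.

**THEOREM 5.1.** *For every nested graph $D$ on $Y$ one can construct a compatible numbering $\alpha$ of $M_Y$ with the following properties.*

(i) *The P.I.D. $(M_Y,\alpha)$ implies the I.D. $D$ on $Y$.*

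(ii) *If $X_Y$ satisfies the I.D. $D$ and $X_{y^*}=X_y$ for all $y$, then the P.I.D. $(M_Y,\alpha)$ holds.*

PROOF. List $Y$ so that the sets $P_D(y)$ increase. This is compatible with $D$, because $y\in P_D(z)$ forces $P_D(y)\subsetneq P_D(z)$. Insert $y^*$ just before the first $z$ with $y\in P_D(z)$, or at the end if there is none. Then

$$P_D(z)=\{y:y^*\in\alpha[z]\}.$$

(i) Define $F$ by $P_F(j)=P_{M_Y}(j)\cup\{y:y^*\in\alpha[j]\}$. A node with a d.s. in $\alpha[j]$ in this graph is some $y$ with $y^*\in\alpha[j]$, and so lies in $P_F(j)$. Hence no two nodes of $\alpha[j]\setminus P_F(j)$ are linked in $F$ on $\alpha[j]$. By Lemma 2.2 the I.D. $F$ holds. Since $P_F(z)=P_D(z)$ for $z\in Y$, so does the I.D. $D$.

(ii) Call $y$ and $y^*$ twins. A statement (2.1) is trivial if the twin of $i$ or of $j$ is in its conditioning set. Otherwise $i,j\in Y$ and $i^*$ follows $j$, so that $i\notin P_D(j)$. Once twins are identified, the conditioning set is $(Y\cap\alpha[j])\setminus i$, which contains $P_D(j)$. The statement follows from the I.D. $D$ by Property 3. □

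**EXAMPLE 5.2.** On $Y=\{a,b,c,d\}$, the statement $a\perp b\mid c$ is the I.D. of the nested graph with $P(c)=\varnothing$, $P(a)=P(b)=\{c\}$ and $P(d)=\{a,b,c\}$. So three numberings of $M_Y$ can impose

$$a\perp b\mid c,\qquad a\perp c\mid d,\qquad a\perp d\mid b.$$

For finite-valued variables these imply $a\perp c\mid b$ [Studený (1992)]. No two of them combine under Property 3, so Properties 1–3 do not yield this conclusion. Identifying twins as in (ii) shows that they do not yield it from the three P.I.D.'s either. Thus the equivalence of (b) and (c) in Theorem 3.3 can fail for a family of three numberings.

## 6. Ten numberings.

Using one numbering for each statement, as in Example 5.2, gives no bound on the size of the family. To obtain a bound we encode a word problem in ten nested I.D.'s. All variables in this section are finite-valued, with no bound on the number of values.

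Consider finite semigroup presentations whose alphabet contains letters $0$ and $q$, and whose relations include $0x=x0=0$ for every letter $x$. Call one *collapsing* if its relations transform $q$ into $0$. Call it *separating* if its relations hold, with $q\ne0$, in some finite semigroup generated by the letters. Gurevich and Lewis (1982, Main Lemma; 1984) proved that these classes are recursively inseparable: no decidable set contains every collapsing presentation and no separating one.

Adjoin an identity letter $e$, introduce letters for the prefixes of the words in the relations, and write any relation $x=y$ between letters as $xe=y$. We may then assume that every relation has the form $xy=z$ for letters $x,y,z$, and that $ex=x$ and $xe=x$ are relations for all $x$. In the separating case the semigroup becomes a finite monoid with identity $e$ and zero $0$.

The use of three hubs below follows the Dowling geometry encoding of presentations used by Kühne and Yashfe (2022). The lanes and layers serve to keep the number of diagrams bounded.

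**An auxiliary graph.** This graph has cycles and is not itself a diagram, so we speak of its *sites* and *arrows*. Take three *hubs* $h_0,h_1,h_2$. For each letter $x$ and each ordered pair $i\ne j$, take two new sites forming a *spoke*

$$h_i\to g(x,i,j)\to t(x,i,j).$$

For fixed $j$, put the pairs $(x,i)$ in any order. Draw an arrow from each $t(x,i,j)$ to the $g$-site of the next pair, and from the last one to $h_j$. This makes a directed path ending at $h_j$, called *lane* $j$.

Hubs and $t$-sites are called *posts*. The part of a lane between consecutive posts is a *segment*. Let $[x]_{ij}$ be the path which follows the spoke to $t(x,i,j)$ and then follows lane $j$ to $h_j$.

Take copies of this graph, called *layers* $0,1,\dots,n$. Layers $1,\dots,n$ correspond to the pairs consisting of a relation $xy=z$ and an ordering $(i,j,k)$ of $\{0,1,2\}$. Join each post in layer $p-1$ to its copy in layer $p$ by an arrow, called a *lift*. Copies of the arrows $h_i\to g(0,i,j)$ are called *null*.

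In layer $p$, give the $t$-sites colour $p$, the $g$-sites colour $p+1$ and the hubs colour $p+2$, all mod 3. Give each arrow the colour of its tail. The possible incoming arrows are as follows.

| Site in layer $p$ | Its colour | Colours of incoming arrows |
|---|---|---|
| $t$-site | $p$ | $p+1$ (from its $g$-site), $p+2$ (lift) |
| $g$-site | $p+1$ | $p+2$ (from a hub), $p$ (from a $t$-site) |
| hub | $p+2$ | $p$ (from a $t$-site), $p+1$ (lift) |

So arrows of one colour have distinct heads, and none of these heads is the tail of an arrow of that colour.

We next define *clusters*. Each is a subgraph with a distinguished *root*.

1. For each $i$, take all copies of the spokes leaving $h_i$, with all lifts of their end posts. The root is $h_i$ in layer 0.
2. For each segment, take all its copies, with all lifts of its two end posts. The root is its first post in layer 0.
3. In the layer corresponding to $xy=z$ and $(i,j,k)$, take the union of the paths $[x]_{ij}[y]_{jk}$ and $[z]_{ik}$. The root is $h_i$ in that layer.

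The clusters of the first kind form one *family*, and those of the third kind another. Divide those of the second kind into two families by taking the segments of each lane alternately. Within each of the four families, distinct clusters have no site in common.

**The statements.** Let $Y$ consist of a variable $S_u$ for each site $u$ and a variable $E_f$ for each arrow $f$. For a colour $c$, let $L_c$ consist of the $E_f$ with $f$ of colour $c$, together with the $S_u$ for which $u$ is not the head of such an arrow. We impose the following.

(I) For each colour $c$, the I.D. with these d.p.'s holds. Members of $L_c$ have none. For an arrow $f:u\to v$ of colour $c$, the d.p.'s of $S_v$ are $S_u$ and $E_f$, or $E_f$ alone if $f$ is null. Every $E$-variable outside $L_c$ has all of $L_c$ as its d.p.'s.

(J) For each family, the variables $S_r$ at its roots are mutually independent, and are jointly independent of the vector of all $E_f$ with $f$ in one of its clusters.

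Let $\pi_0$ be the path $[q]_{01}$ in layer 0, followed by the lifts of $h_1$ up to layer $n$. Let $a$ and $b$ be its first and last sites. The statement to be tested is

$$S_a\perp S_b\mid \{E_f:f\in\pi_0\}. \tag{6.1}$$

**LEMMA 6.1.** *Conditions* (I) *and* (J) *are together equivalent to ten I.D.'s with nested graphs on $Y$.*

PROOF. Fix a colour $c$ and divide $L_c$ into blocks. Each $S_u$ forms a block with the $E_f$ of the nonnull arrows of colour $c$ leaving $u$. Each null $E_f$ is a block by itself. Order $L_c$ block by block, with $S_u$ first in its block. Form a second order by reversing the order of the blocks and the order of the $E_f$ within each block, still keeping $S_u$ first.

The initial segments of these two orders which end at $E_f$ intersect in $\{S_u,E_f\}$, or in $\{E_f\}$ if $f$ is null. So every set of d.p.'s in (I) is the intersection of two initial segments, one from each order. Replacing each set by its first segment gives one nested graph, and replacing it by its second gives another.

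The original I.D. implies the two new ones. Conversely, either new I.D. makes the members of $L_c$ independent, and the other variables conditionally independent given $L_c$. The conditional law of each other variable is then a function on a full product of supports. It depends only on the coordinates in its first segment, and also only on those in its second. It therefore depends only on their intersection, and the original I.D. holds. The three colours thus account for six graphs.

For a family in (J), list its $E_f$ first, each with all earlier variables as d.p.'s. List its root variables next, with no d.p.'s. List the remaining variables last, each with all earlier variables as d.p.'s. This graph is nested, and its I.D. is the required condition. The families account for four more graphs. □

**LEMMA 6.2.** *For a collapsing presentation,* (I) *and* (J) *imply* (6.1).

PROOF. Fix an outcome of positive probability, and let $\epsilon_f$ be the value of $E_f$ there. For each arrow $f:u\to v$ define a stochastic matrix, indexed by the supports of $S_u$ and $S_v$, by

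$$K_f(s,s')=\Pr(S_v=s'\mid S_u=s,\ E_f=\epsilon_f).$$

Every row is defined, because $S_u$ and $E_f$ are independent by (I). For a sequence $\pi$ of consecutive arrows, let $K(\pi)$ be the product of their matrices in order.

By (I), $S_v$ is independent of all the other variables given $S_u$ and $E_f$. Let $\pi$ be a path from $r$ to $v$ with no repeated site, and let $\Phi$ be any set of arrows containing it. Induction along $\pi$ gives

$$\Pr(S_v=s'\mid S_r=s,\ E_\Phi=\epsilon_\Phi)=K(\pi)(s,s') \tag{6.2}$$

whenever the conditioning event has positive probability.

If $\Phi$ is the arrow set of a cluster and $r$ is its root, (J) makes this probability positive for every $s$. The left side of (6.2) does not depend on $\pi$. So *two paths in a cluster from its root to the same site have the same matrix.*

Let $w$ be a concatenation of spokes and segments leading from post $u$ to post $v$, and let $w^p$ be its copy in layer $p$. Let $T_u^{pp'}$ be the product of the matrices of the lifts of $u$ from layer $p$ to layer $p'$. Then

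$$K(w^0)\,T_v^{0p}=T_u^{0p}\,K(w^p). \tag{6.3}$$

For a single spoke or segment this comes from a cluster of the first or second kind. The general case follows by induction on the number of pieces.

Put $R(w)=K(w^0)T_v^{0n}$. By (6.3),

$$R(w)=T_u^{0p}\,K(w^p)\,T_v^{pn}\qquad\text{for every }p.$$

Choose $p$ to be the layer corresponding to $xy=z$ and $(i,j,k)$. Its cluster of the third kind shows that $R(w)$ is unchanged when a piece $[x]_{ij}[y]_{jk}$ of $w$ is replaced by $[z]_{ik}$, or conversely. Writing $\sim$ for a sequence of such replacements, we have, for every relation $xy=z$,

$$[x]_{01}[e]_{10}[y]_{01}\sim[x]_{01}[e]_{12}[e]_{20}[y]_{01}\sim[x]_{02}[y]_{21}\sim[z]_{01}.$$

Represent a word $x_1\cdots x_l$ by $[x_1]_{01}[e]_{10}[x_2]_{01}\cdots[e]_{10}[x_l]_{01}$. Applying a relation to the word then leaves $R$ unchanged. Since the presentation is collapsing,

$$K(\pi_0)=R([q]_{01})=R([0]_{01}).$$

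The first factor of $R([0]_{01})$ belongs to a null arrow, so by (I) its rows are all equal. The rows of $K(\pi_0)$ are therefore all equal. By (6.2) with $\Phi=\pi_0$, the variables $S_a$ and $S_b$ are independent given $E_{\pi_0}=\epsilon_{\pi_0}$. The outcome was arbitrary, so (6.1) holds. □

**LEMMA 6.3.** *For a separating presentation, some finite-valued distribution satisfies* (I) *and* (J) *but not* (6.1).

PROOF. Let $U$ be the vector space over the field of two elements whose basis is the set of nonzero elements of the finite monoid. Right multiplication by a letter $x$ defines a linear map $\phi_x$ of $U$, written on the right, with the monoid's zero read as the zero vector. Then $\phi_x\phi_y=\phi_z$ for each relation, $\phi_0=0$ and $\phi_q\ne0$.

Put $\phi_f=\phi_x$ if $f$ is a copy of $h_i\to g(x,i,j)$, and let $\phi_f$ be the identity for all other arrows. Let the $S_u$ be independent and uniform on $U$, and set

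$$E_f=S_v-S_u\phi_f\qquad\text{for } f:u\to v.$$

For each colour $c$, the map from $(S_u)$ to $L_c$ is a bijection. So the members of $L_c$ are independent and uniform. Every other variable is a function of its d.p.'s, and (I) holds.

For any $s\in U$, the sites of a cluster can be given values $\sigma_u$, with value $s$ at the root, such that $\sigma_v=\sigma_u\phi_f$ on all its arrows:

- In the first kind, give the hubs the value $s$ and the other sites of the spokes for $x$ the value $s\phi_x$.
- In the second kind, give every site the value $s$.
- In the third kind, give the sites in lane $j$ the value $s\phi_x$, and those in lane $k$ the value $s\phi_x\phi_y=s\phi_z$.

Adding $\sigma_u$ to $S_u$ at the sites of this cluster preserves the joint distribution and shifts the root variable by $s$. Since the clusters of a family are disjoint, it fixes the other root variables and every $E_f$ of that family. So, given these $E_f$, the root variables are independent and uniform. This proves (J).

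The same shift argument along $\pi_0$ shows that $S_a$ is uniform given $E_{\pi_0}$. Also $S_b$ equals $S_a\phi_q$ plus a function of $E_{\pi_0}$. Since $\phi_q\ne0$, (6.1) fails. □

**THEOREM 6.4.** *There is no algorithm which, given a graph of disjoint directed edges, ten compatible numberings and a statement $a\perp b\mid C$, decides whether every finite-valued distribution satisfying the ten P.I.D.'s satisfies the statement.*

PROOF. From a presentation construct $Y$ and the ten nested graphs of Lemma 6.1. Theorem 5.1 gives ten compatible numberings of $M_Y$.

If the presentation is collapsing, their P.I.D.'s imply (6.1), by Theorem 5.1(i) and Lemma 6.2. If it is separating, take the distribution of Lemma 6.3 and set $X_{y^*}=X_y$ for all $y$. By Theorem 5.1(ii) all ten P.I.D.'s hold, while (6.1) fails. An algorithm would therefore separate the two classes of presentations, contrary to the theorem of Gurevich and Lewis. □

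Under positivity every instance constructed here is trivial, since any one of the ten P.I.D.'s then makes the variables in $Y$ mutually independent. I do not claim that ten is the least possible number. Theorem 3.3 shows that the least number is at least two, and decidability for two to nine numberings is left open.
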